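# The drift of Glicko ratings for round-robin tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Glicko is an Elo system whose $K$-factors follow the uncertainty of each rating, so it does not conserve the total rating. Its long-time behaviour is studied for a closed league of $N\ge3$ players of constant strength. For chess scores and an explicit range of parameters containing the usual ones, suitable results make all the ratings grow linearly, and random results give non-tight ratings from some initial states. More is proved when the games are independent, can be won by either player and satisfy the Elo assumption, and when the variance increment $\varepsilon$ is small enough for the given league. From every initial state the rating differences then converge in law at an exponential rate, but the ratings do not converge. They satisfy a nondegenerate central limit theorem around a linear drift, whose term of order $\varepsilon^2$ is computed. When this term is positive, the league can leave a much weaker player behind at a linear speed.

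**Keywords:** Elo, Glicko, variable $K$-factor, rating inflation, Markov chain, iterated random functions.

*Mathematics Subject Classification.* 60J20, 60F05, 62L20.

## Contents

1. Introduction
2. Drift
3. Controlled recurrence
4. Random recurrence

## 1 Introduction

A rating is meant to measure strength. If the same players meet again and again and none of them improves, their ratings should settle to an equilibrium. For the Elo system this is a theorem under suitable bounds on $K$. Avdeev [2] treated two players, Aldous [1] random pairings, and Junca [11] round-robin tournaments with a contractive update. Quantitative results are due to Olesker-Taylor and Zanetti [14] and to Cortez and Tossounian [5]. Nozawa [13] allows the pairings to depend on the ratings.

In these works the total rating is conserved. At the end of [11], Junca asks how to handle players with different $K$-factors, and notes that conservation is already lost in Glickman's system Glicko [7, 8]. Fixed individual factors $K_i$ still conserve $\sum_iR_i/K_i$. The difficulty comes from factors which depend on the past, as they do in Glicko.

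Glicko is widely used for online games and is well understood as an approximate Kalman filter [16]. Inflation caused by competitors entering or leaving a league is also familiar, see for instance [15]. We know of no earlier theorem on the long-time behaviour of Glicko in a closed league. It is shown here that the equilibrium property of Elo fails.

**The Glicko model** Ratings are measured in units of $400/\ln10\approx174$ points. Given $\alpha\ge0$, put
$$b(x)=\frac1{1+e^{-x}},\qquad g(v)=(1+\alpha v)^{-1/2}.$$
Player $i$ has a rating $r_i$ and a variance $v_i$. Write $r_{ij}=r_i-r_j$ and $g_j=g(v_j)$. A tournament produces a *table* of scores $S_{ij}=1-S_{ji}\in[0,1]$. With
$$I_i=\sum_{j\ne i}g_j^2\,b'(g_jr_{ij}),\qquad K_i=\Big(\frac1{v_i}+I_i\Big)^{-1},\qquad X_i=\sum_{j\ne i}g_j\big(S_{ij}-b(g_jr_{ij})\big),\tag{1.1}$$
the update is
$$r_i^+=r_i+K_iX_i,\qquad v_i^+=\min(K_i+\varepsilon^2,\bar v).\tag{1.2}$$
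Here $\varepsilon>0$ and $\bar v>0$ are parameters. In [8], $\alpha=3/\pi^2$, $\sqrt{\bar v}$ is 350 points, and $\varepsilon$ is called $c$. Usual values of $c$ are a few tens of points.

Since $I_i\le N/4$, the interval $[\min(\varepsilon/\sqrt N,\bar v),\bar v]$ is invariant for the variances, and smaller variances enter it in finite time. All states are taken with variances in this interval. The update commutes with translations along $\mathbf 1=(1,\dots,1)^T$. The pair $x=(r\bmod\mathbf 1,v)$ is called the *relative state*.

**Round-robin tournaments** Unless the tables are chosen deliberately, those of successive tournaments are independent and identically distributed. The initial state is deterministic, and $R^n$ is the vector of ratings after $n$ tournaments.

**Elo assumption on the expected score** For some results the games of a tournament are assumed independent, with
$$\mathbb E(S_{ij})=b(\rho_i-\rho_j),\qquad \{0,1\}\subset\operatorname{supp}S_{ij}.\tag{1.3}$$
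The vector $\rho$ gives the true strengths. Draws are allowed. The case of scores in $\{0,1\}$ is called the Bernoulli model.

For $N\ge3$ the results are the following.

- With Glickman's $\alpha$ and $\bar v$, any $c\le195$ points and chess scores, convergence in law fails for some initial states. Moreover, the players can raise all their ratings linearly by agreeing on the results.
- Under (1.3) and for small $\varepsilon$, the differences always converge in law and the ratings never do. The speed of the drift is explicit to order $\varepsilon^2$.
- For every small $\varepsilon$ there are leagues satisfying (1.3) in which even the differences diverge with positive probability.

The precise statements are in Section 2. Section 3 proves the first result by steering the ratings and applying Baire's theorem, in the spirit of Gottschalk and Hedlund [10]. Section 4 proves the other two. Its key step is a global Lyapunov function for ratings and variances together. The other tools are classical: drift conditions [12], contraction on average [6], the covariance equation of stochastic approximation [3], and martingale approximation [9].

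## 2 Drift

The *tied state* $x_*$ is the relative state with equal ratings which is fixed by a tournament of draws (Section 3.1). Let $\mathcal M$ be the closure of the set of relative states reached from $x_*$ by tables with entries in $\{0,\frac12,1\}$. The first theorem does not use (1.3).

**Theorem 2.1 (Failure of convergence)** *Let $N\ge3$, let the scores belong to $\{0,\frac12,1\}$, and assume*
$$\alpha>0,\qquad \varepsilon^2<\frac{\bar v^2}{4+(1+4\alpha)\bar v}.\tag{2.1}$$

1. *From every initial state there is a sequence of tables along which the rating differences stay bounded and $\liminf R_i^n/n>0$ for all $i$.*
2. *If every table has positive probability, then $(R^n)$ is not tight for all initial relative states in a residual subset of $\mathcal M$. In particular, such states exist arbitrarily near $x_*$.*

For Glickman's $\alpha$ and $\bar v$, condition (2.1) holds whenever $c\le195$ points.

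The speed of the drift needs some notation. With $\rho_{ij}=\rho_i-\rho_j$ and $(e_i)$ the canonical basis, let
$$H=\sum_{i<j}b'(\rho_{ij})(e_i-e_j)(e_i-e_j)^T,\qquad \tau_i=\sum_{j\ne i}b''(\rho_{ij})(e_i-e_j),$$
$$a_i=\sqrt{H_{ii}},\qquad A=\operatorname{diag}(a_i),\qquad M=A^{-1}H.$$
The matrix $M$ is similar to $A^{-1/2}HA^{-1/2}$. Its kernel is $\mathbb R\mathbf 1$, and its eigenvalues on its range $a^\perp$ are positive. Let $\Sigma$ be the covariance matrix of the total scores $(\sum_{j\ne i}S_{ij})_i$. There is a unique symmetric matrix $\Theta$ such that
$$M\Theta+\Theta M^T=A^{-1}\Sigma A^{-1},\qquad\Theta a=0.$$
Define
$$V=\frac1{a\cdot\mathbf 1}\left[\frac\alpha2\sum_{i<j}\Big(\frac1{a_j}-\frac1{a_i}\Big)\rho_{ij}\,b'(\rho_{ij})+\sum_ie_i^TM(M+2a_i\mathrm{Id})^{-1}\Theta\tau_i\right].\tag{2.2}$$

**Theorem 2.2 (Stable differences and drifting ratings)** *Let $N\ge3$, $\alpha\ge0$ and $\bar v>0$. Let the games be independent and satisfy (1.3). There is $\varepsilon_0>0$, depending on these data, such that the following holds for $0<\varepsilon<\varepsilon_0$.*

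1. *The relative state has a unique invariant law $\pi$. From every initial state its law converges to $\pi$ exponentially fast in the bounded Lipschitz distance.*
2. *There are constants $V_\varepsilon$ and $\sigma_\varepsilon>0$ such that, from every initial state,*
$$\frac{R^n}n\longrightarrow V_\varepsilon\mathbf 1\quad\text{a.s.},\qquad\frac{R^n-nV_\varepsilon\mathbf 1}{\sqrt n}\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma_\varepsilon^2)\,\mathbf 1.$$
3. *The speed is $V_\varepsilon=\varepsilon^2V+O(\varepsilon^{5/2})$.*

*In the Bernoulli model, $V$ is an odd analytic function of $\rho$, nonzero for almost every $\rho$. It is negative when $N-1$ players are equal and the remaining one is sufficiently stronger.*

Since $\sigma_\varepsilon>0$, no deterministic recentering makes the ratings converge, even when all the players have the same strength.

Now add a weak player $0$ to the league, and let $\Gamma_n=\min_{j\ge1}R_j^n-R_0^n$.

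**Theorem 2.3 (Splitting of the league)** *Let the players $1,\dots,N$ be as in Theorem 2.2, with $V>0$. Fix $\kappa>0$. Let the games of player $0$ be independent of the others, with expected total score $\kappa\varepsilon^2$ per tournament. For $\varepsilon$ small enough the following holds.*

1. *Suppose $\kappa<V/\bar v$ and fix the initial state of the players $1,\dots,N$. With probability tending to $1$ as $\Gamma_0\to\infty$, all limit points of $\Gamma_n/n$ are*
$$\varepsilon^2(V-\kappa\bar v)+O(\varepsilon^{5/2})>0.$$
*In the Bernoulli model with $N$ odd, this also has positive probability when all $N+1$ players start with the same rating and variance.*
2. *If $\kappa>V/\bar v$, then $\liminf\Gamma_n<\infty$ almost surely from every initial state.*

The enlarged league can be chosen to satisfy (1.3), with $\rho_0=2\ln\varepsilon+O(1)$. Thus, already for four players, a finite difference of strength can produce an unbounded difference of rating. In particular, $\varepsilon_0$ in Theorem 2.2 cannot in general be independent of $\rho$.

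## 3 Controlled recurrence

In this section the scores belong to $\{0,\frac12,1\}$, and the constants $c,C>0$ may depend on all the parameters. Each $K_i$ and $g_i$ is bounded below. A rating moves by at most $B=N\bar v$ in one tournament.

If $|r_{ij}|\ge G$, then the term $j$ of $I_i$ is $O(e^{-cG})$, and $b(g_jr_{ij})$ equals $0$ or $1$ up to $O(e^{-cG})$. The same estimates hold for the first derivatives. In particular, a game between distant players has almost no effect if the higher rated one wins.

A relative state is *accessible* from $x$ if it is a limit of states reached from $x$ by finitely many tables. This relation is transitive, because the update is continuous.

### 3.1 Blocks of tied players

Variances are compared in the distance $\max_i|\ln v_i-\ln\tilde v_i|$. The logarithms of $1/v$ and $g(v)^2$ are 1-Lipschitz in $\ln v$. So, when all ratings are equal, $\ln K_i$ is 1-Lipschitz for this distance. Moreover, $\ln v_i^+$ is a $\gamma$-Lipschitz function of $\ln K_i$, where
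$$\gamma=\frac{\bar v}{\bar v+\varepsilon^2}<1.$$
For $k$ players with equal ratings, the update of the variances is therefore a contraction. Its fixed point has equal coordinates $v_{(k)}$, and $k=N$ defines $x_*$. The variances still converge to this point if errors tending to zero are added. Clearly $v_{(1)}=\bar v$. Condition (2.1) says that $(1/\bar v+g(\bar v)^2/4)^{-1}+\varepsilon^2<\bar v$, so it gives
$$v_{(k)}<\bar v\qquad(k\ge2).\tag{3.1}$$

The next lemma holds for a league of any size.

**Lemma 3.1 (Two blocks)** *Suppose the league consists of two blocks, and the members of each block share their rating and variance. Then the tied state is accessible.*

**Proof:** Let the games inside each block be drawn, and let one block win all the other games. This preserves the structure. Let $d$ be the rating of the first block minus that of the second.

Let $z_k$ be the relative state after $k$ victories of the first block. Each victory increases $d$ by at least $c\,b(-|d|)$. Hence $d\to\infty$, its increments tend to zero, and the variances converge. The distance between $z_k$ and $z_{k+1}$ therefore tends to zero.

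From $z_k$, let the first block lose until the first time $T_k$ at which $d\le0$. Each step lowers $d$ by an amount between $c$ and $2B$. So $T_k\to\infty$, and $T_{k+1}>T_k$ for infinitely many $k$.

For such a $k$, compare the trajectories issued from $z_k$ and $z_{k+1}$. At time $t<T_k$ both have $d\ge c(T_k-1-t)$. Let $\delta_t$ be the distance between their values of $d$, and $\delta'_t$ the distance between their variances. With $\eta_t=Ce^{-c(T_k-t)}$,
$$\delta_{t+1}\le(1+\eta_t)\delta_t+C_0\delta_t',\qquad\delta'_{t+1}\le(\gamma+\eta_t)\delta'_t+\eta_t\delta_t.$$
Thus $\delta_t+C_0\delta_t'/(1-\gamma)$ grows at each step by a factor at most $1+C\eta_t$. The product of these factors is bounded independently of $k$, so $\delta_{T_k}\to0$.

At time $T_k$ one trajectory has $d\le0$ and the other has $d>0$. Both values must tend to zero. A state with all ratings equal is therefore accessible, and repeated draws lead from it towards the tied state. $\square$

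For a partition of the players into blocks, let $\beta_r$ and $\beta_v$ be the largest values of $|r_{ij}|$ and $|\ln(v_i/v_j)|$ with $i,j$ in the same block.

**Lemma 3.2 (Stability of the blocks)** *There are $\Lambda,\eta,G>0$ and $\gamma_1<1$ with the following property. Suppose that $\beta:=\beta_r+\Lambda\beta_v\le\eta$ and that ratings in different blocks differ by at least $G$. Suppose that the games inside the blocks are drawn, and that between any two blocks one of them wins every game. Then $\beta^+\le\gamma_1\beta$.*

**Proof:** Put $\eta'=\eta+e^{-cG}$ and take $i\ne j$ in the same block. Since $b'(u)=\frac14+O(u^2)$, there is $P\ge0$ such that
$$\frac1{K_i}=\frac1{v_i}+\frac{g_j^2}4+P+O(\eta'\beta_r),\qquad\frac1{K_j}=\frac1{v_j}+\frac{g_i^2}4+P+O(\eta'\beta_r).$$
Hence $|\ln(K_i/K_j)|\le\beta_v+C\eta'\beta_r$, and
$$\beta_v^+\le\gamma\beta_v+C\eta'\beta_r.$$
Let $X_i^{\rm out}$ be the part of $X_i$ coming from the other blocks. Summing over $l\ne i$ in the block of $i$,
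$$r_i^+=\Big(r_i-K_i\sum_l\frac{g_l^2}4r_{il}\Big)+K_iX_i^{\rm out}+O(\beta_r^3).$$
The bracket is an average of the ratings of the block with all weights bounded below. Indeed, the weight of $r_i$ is at least $1-K_iI_i-C\eta^2=K_i/v_i-C\eta^2$. Also $X_i^{\rm out}-X_j^{\rm out}=O(\eta'\beta_r)$. Therefore
$$\beta_r^+\le(1-c+C\eta')\beta_r+C_0\beta_v.$$
Take $\Lambda=2C_0/(1-\gamma)$, and then $\eta'$ small. $\square$

### 3.2 Return to the tied state

**Proposition 3.1 (Accessibility)** *The tied state is accessible from every state.*

**Proof:** Fix the initial state. Call a partition *attained* if there is a sequence of accessible states along which $\beta\to0$ and the distances between blocks tend to infinity.

First, the partition into singletons is attained. Consider the sequences of accessible states along which each $|r_{ij}|$ is bounded or tends to infinity. Choose one with the largest number of diverging pairs, and suppose that some pair $i,j$ is bounded. From the $k$-th state, let $i$ win and $j$ lose every game during $T_k$ tournaments. Each step raises $r_{ij}$ by at least $c\,b(-|r_{ij}|)$, and no rating moves by more than $BT_k$ in total. If $T_k\to\infty$ slowly enough, the pair $i,j$ now diverges and the earlier diverging pairs still do. A subsequence contradicts maximality.

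Second, if a partition with at least two blocks is attained, so is one with one block fewer. Along a subsequence the order of the blocks is fixed, and the smallest gap $G_k$ lies between fixed consecutive blocks $P$ and $P'$, with $P$ above $P'$. Let $\beta_k$ be the value of $\beta$ in the $k$-th state. Play draws inside the blocks, let $P'$ beat $P$, and let the higher block win in all other cases. Stop when the gap between $P$ and $P'$ is at most $G+2B$.

As long as the other gaps exceed $G_k/2$, Lemma 3.2 gives $\beta\le\gamma_1^t\beta_k$ at time $t$. The games between $P$ and $P'$ lower each rating of $P$ and raise each rating of $P'$ by at least $c$. These moves can only widen the other gaps. All the remaining games move a rating by $O(\gamma_1^t\beta_k+e^{-cG_k})$. So the procedure stops within $CG_k$ steps, and the other gaps lose at most $O(\beta_k+G_ke^{-cG_k})=o(1)$. In particular, they do stay above $G_k/2$.

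Along a subsequence, the final relative state of $P\cup P'$ converges to a state of two blocks as in Lemma 3.1. A finite sequence of tables brings this limit as near as desired to the tied state of the league $P\cup P'$. Play these tables inside $P\cup P'$, with draws inside the other blocks and victories of the higher block elsewhere. As $k\to\infty$, the games between distant blocks have a vanishing effect. A diagonal argument shows that the partition with $P$ and $P'$ merged is attained.

By induction the partition with one block is attained. So a state with equal ratings is accessible, and hence so is $x_*$. $\square$

### 3.3 Why do the ratings not converge?

The reason is a cycle of results which creates points. Let $\mathcal Q$ be the compact set of relative states with $\max|r_{ij}|\le3B$.

**Lemma 3.3 (Creation of points)** *Assume $N\ge3$ and (2.1). There are finite sequences of tables which lead from $x_*$ to the interior of $\mathcal Q$ and raise $r_1$ by an arbitrarily large amount.*

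**Proof:** The players $2,\dots,N$ always draw with each other. Let $w$ be their common variance and $d=r_2-r_1$.

First, player 1 loses every game in $k$ tournaments. At each step $r_1$ falls and $r_2$ rises, respectively by
$$K_1(N-1)\,g(w)\,b(-g(w)d)\qquad\text{and}\qquad K_2\,g(v_1)\,b(-g(v_1)d).$$
As in Lemma 3.1, $d\to\infty$, $v_1\to\bar v$ and $w\to v_{(N-1)}$. By (3.1) and $\alpha>0$, we have $g(v_{(N-1)})>g(\bar v)$. The ratio of the fall to the rise therefore tends to zero. If $d_k$ is the final gap, player 1 has lost only $o(d_k)$.

Then player 1 wins every game until $d\le0$. This takes at least $d_k/(2B)$ tournaments, and each of them raises $r_1$ by at least $c$. The net gain is at least $cd_k/(2B)-o(d_k)$, and $|d|\le2B$ at the end. $\square$

**Proof of Theorem 2.1:** By Proposition 3.1 and compactness, a bounded number of tables leads from any state of $\mathcal Q$ to the set $\{\beta<\eta\}$ for the partition with one block. Under repeated draws the state then tends to $x_*$, and by Lemma 3.2 the ratings move by a bounded total amount. Thus every neighbourhood of $x_*$ can be reached from $\mathcal Q$, with a loss of rating bounded independently of the neighbourhood.

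By Lemma 3.3 and continuity, each state of $\mathcal Q$ has a finite sequence of tables which ends in the interior of $\mathcal Q$ and raises $r_1$ by more than 1. These conditions are open, so finitely many sequences suffice for all of $\mathcal Q$. Since $\mathcal Q$ can be reached from every state, concatenation proves part 1.

For part 2, the closed set $\mathcal M$ is invariant under all tables. For an integer $k\ge1$, let
$$F_k=\Big\{x\in\mathcal M:\ \mathbb P_x\big(|R_1^n-R_1^0|\le k\big)\ge\tfrac23\ \text{ for all }n\Big\}.$$
This set is closed, because the probability is upper semicontinuous in $x$. Every state of $\mathcal M$ with tight ratings lies in some $F_k$. We show that it cannot lie in the interior $U$ of $F_k$ relative to $\mathcal M$. Such states are then contained in the meagre set $\bigcup_k\partial F_k$, and Baire's theorem concludes.

Suppose that the ratings are tight from some $x\in U$, and take $R^0_1=0$. Let $T$ be the first time at which the relative state is in $U$ and $R_1^n>2k$.

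By Proposition 3.1, the definition of $\mathcal M$ and compactness, $U$ can be reached from $\mathcal Q\cap\mathcal M$ in a bounded number of steps. Before doing so, $r_1$ can be raised arbitrarily as in part 1. So the relatively open target defining $T$ can be reached from every full state $(r,v)$ lying over $\mathcal M$. On a compact set of such states, this happens within a bounded time with probability bounded below.

Tightness implies that almost surely some compact set is visited infinitely often. Hence $T<\infty$ almost surely, by the conditional Borel–Cantelli lemma. The Markov property at $T$ gives
$$\mathbb P_x(R_1^n>k)\ge\tfrac23\,\mathbb P_x(T\le n)\longrightarrow\tfrac23 .$$
This contradicts $x\in F_k$. $\square$

## 4 Random recurrence

The assumptions of Theorem 2.2 are now in force and $\varepsilon$ is small. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\varepsilon$, while $c',C'$ may. The symbol $\Delta$ denotes the increment over one tournament, and $\mathbf E$ the expectation given the past.

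Use the coordinates
$$m=\frac{a\cdot(r-\rho)}{a\cdot\mathbf 1},\qquad y=r-\rho-m\mathbf 1\in a^\perp,\qquad t_i=\ln\frac{a_iv_i}\varepsilon .$$
The relative state is identified with $x=(y,t)$, which ranges over a convex set. Put
$$D=\min(1,|x|),\qquad\omega=\min(1,\max y-\min y),\qquad y_{ij}=y_i-y_j.$$

For Theorem 2.3, a *perturbed chain* is also needed. There $I_i$ is increased by an amount in $[0,\varepsilon^{3/2}]$ determined by the past, and a term $f_i$ is added to $X_i$, with $|f_i|\le1$ and $\mathbf E|f_i|\le\varepsilon^{3/2}$. Sections 4.1 and 4.3 cover these chains, with uniform constants. In all cases,
$$c\varepsilon\le K_i\le v_i\le CK_i,\qquad K_i\le v_i^+,\qquad K_i=v_i(1-K_iI_i),\qquad c\sum_{j\ne i}e^{-|y_{ij}|}\le I_i\le\frac N4.\tag{4.1}$$

### 4.1 A Lyapunov function

Near equilibrium the factors $K_i$ are of order $\varepsilon$, but an isolated player can have $K_i$ of order one. The idea is that a large step near another player is paid for by a fall of the variance. Let
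$$\lambda=\varepsilon^{-1/2},\qquad F(y)=\frac1\lambda\ln\sum_ie^{\lambda y_i},\qquad\chi(t)=\sqrt{t^2+\varepsilon},$$
$$L=F(y)+F(-y)+\theta\sum_i\chi(t_i)+C_1\lambda\sum_iv_i,\qquad\ell=\min(L,1).$$
For fixed $\theta,C_1>0$,
$$|x|\le CL,\qquad c(D+\sqrt\varepsilon)\le\ell\le C(D+\sqrt\varepsilon).\tag{4.2}$$

**Lemma 4.1 (Global drift inequality)** *There are $\theta,C_1>0$, independent of $\varepsilon$, such that in every state*
$$\mathbf E\Delta L\le-c\varepsilon\ell+C\varepsilon^{3/2}.$$

**Proof:** For a large constant $\Lambda$ chosen below, put
$$Q=\sum_iK_i^2I_i,\qquad W=\sum_{i:\,v_i>\Lambda\varepsilon}K_iI_i.$$

*The ratings.* There is a constant $C_0\ge1$ such that, with $(\cdot)_\pm$ the positive and negative parts,
$$b(\rho_{ij})-b(g_jr_{ij})\le-c\min\big((y_{ij})_+,1\big)+C(y_{ij})_-+Cv_j1_{\{|y_{ij}|\le C_0\}}.$$
Indeed, choose $C_0$ so that $y_{ij}>C_0$ implies $g_jr_{ij}\ge\rho_{ij}+1$. The case $y_{ij}<-C_0$ is trivial. For $|y_{ij}|\le C_0$, use $b(g_jr_{ij})=b(\rho_{ij}+y_{ij})+O(v_j)$.

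Let $\delta_i=\max y-y_i$. Then $(y_{ij})_-\le\delta_i$ and $\min(y_i-\min y,1)\ge\omega-\delta_i$. Summing over $j$ and including the perturbation gives
$$\frac{\mathbf E\Delta r_i}{K_i}\le-c\omega+C\delta_i+C\sum_{j\ne i}v_j1_{\{|y_{ij}|\le C_0\}}+\varepsilon^{3/2}.\tag{4.3}$$
The gradient $p=\nabla F(y)$ is a probability vector. By (4.1),
$$p_i\delta_i\le\delta_ie^{-\lambda\delta_i}\le CI_i/\lambda,$$
and $K_iv_j\le CQ$ whenever $i\ne j$ and $|y_{ij}|\le C_0$. The Hessian of $F$ in a direction $h$ is
$$\lambda\sum_{i<j}p_ip_j(h_i-h_j)^2\le2\lambda\sum_ih_i^2\sum_{j\ne i}e^{-|y_{ij}|}.$$
During one step $y_{ij}$ changes by at most $C$, and $|\Delta r_i|\le NK_i$. So the Taylor remainder is at most $C\lambda Q$. With (4.3), this yields
$$\mathbf E\Delta F(r-\rho)\le-c\varepsilon\omega+C\sqrt\varepsilon\,W+C\lambda Q+C\varepsilon^{3/2}.\tag{4.4}$$
By symmetry the same holds for $F(\rho-r)$. The sum of these two functions is $F(y)+F(-y)$.

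*The variances.* By (4.1),
$$\sum_i\Delta v_i\le N\varepsilon^2-Q,\qquad\Delta t_i\le-K_iI_i+\varepsilon^2/K_i.\tag{4.5}$$
Suppose $v_i>\Lambda\varepsilon$. For large $\Lambda$ both $t_i$ and $t_i^+$ exceed 1, and there $\frac12\le\chi'\le1$. Hence $\Delta\chi(t_i)\le-K_iI_i/2+C\varepsilon$. If $\omega<1$, then $K_iI_i\ge c\Lambda\varepsilon$. So $\Lambda$ can be fixed such that, whether $\omega<1$ or $\omega=1$,
$$\Delta\chi(t_i)\le-\varepsilon-K_iI_i/4+C\varepsilon\omega.$$
Suppose $v_i\le\Lambda\varepsilon$. The cap $\bar v$ is inactive, and
$$\Delta t_i=-2\varepsilon a_i\sinh t_i+v_i(a_i^2-I_i)+O(\varepsilon^2).$$
Here $|a_i^2-I_i|\le C\omega+C1_{\{\omega<1\}}\sum_jv_j+\varepsilon^{3/2}$. When $\omega<1$ we have $\varepsilon v_j\le\varepsilon^2+CQ$. Moreover $t\chi'(t)\ge|t|-\sqrt\varepsilon$ and $\chi''\le\lambda$. The two cases together give
$$\sum_i\Delta\chi(t_i)\le-c\varepsilon\sum_i\min(|t_i|,1)-\frac W4+C\varepsilon\omega+CQ+C\varepsilon^{3/2}.\tag{4.6}$$

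*Conclusion.* Add (4.4), its mirror image, $\theta$ times (4.6), and $C_1\lambda$ times the first inequality of (4.5). Choose $\theta$ small, so that the coefficient of $\varepsilon\omega$ is negative. Choose $C_1$ large, so that the coefficient of $Q$ is negative. The coefficient of $W$ is then negative for small $\varepsilon$. This leaves $\mathbf E\Delta L\le-c\varepsilon D+C\varepsilon^{3/2}$, and (4.2) concludes. $\square$

A notation for time averages is convenient. Let $L_n=L(x_n)$. For a random sequence $(u_n)$, write $\langle u\rangle\le s$ if for each $\delta>0$
$$\mathbb P\Big(\sum_{k<n}u_k>(s+\delta)n+C'L_0\Big)\le C'e^{-c'n}\qquad(n\ge0),$$
with constants independent of the initial state and of the perturbation. Equalities such as $\langle u\rangle=s+O(s')$ mean the corresponding bounds for $u$ and $-u$. These relations can be added and multiplied by positive constants. If $u_n$ is known after tournament $n+1$ and $|u_n|\le C'$, the Azuma–Hoeffding inequality gives
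$$\langle u-\mathbf Eu\rangle=0.\tag{4.7}$$

**Lemma 4.2 (Moments)** *For every integer $k\ge1$, $\langle D^k\rangle\le C_k\varepsilon^{k/2}$. Moreover, for some $\nu=\nu(\varepsilon)>0$,*
$$\mathbf Ee^{\nu L^+}\le(1-c')e^{\nu L}+C'.\tag{4.8}$$

**Proof:** We always have $|\Delta L|\le C'$, and $\mathbf E\Delta L\le-c\varepsilon$ when $L\ge1$. Expanding the exponential gives (4.8).

If $L\le1$ or $L^+\le1$, then (4.1) shows that all $v_i\le C\varepsilon$, and so $|\Delta L|\le C\varepsilon$. For $k\ge2$, let $\phi(0)=0$ and $\phi'(L)=\min(L,1)^{k-1}$. This function is affine on $[1,\infty)$. Taylor's formula, Lemma 4.1 and Young's inequality give
$$\mathbf E\Delta\phi(L)\le-c\varepsilon\ell^k+C\varepsilon^{3/2}\ell^{k-1}+C_k\varepsilon^2\ell^{k-2}\le-\tfrac c2\varepsilon\ell^k+C_k\varepsilon^{1+k/2}.$$
Sum over time and use (4.7), $0\le\phi(L)\le L$ and (4.2). The case $k=1$ follows from $D\le\sqrt\varepsilon+D^2/\sqrt\varepsilon$. $\square$

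### 4.2 Contraction on average

For $|x|\le1$ the unperturbed update is
$$\begin{aligned}\Delta r_i&=\varepsilon\,\frac{e^{t_i}}{a_i}\sum_{j\ne i}\big(S_{ij}-b(r_{ij})\big)+O(\varepsilon^2),\\ \Delta t_i&=\varepsilon\Big(a_ie^{-t_i}-\frac{e^{t_i}}{a_i}\sum_{j\ne i}b'(r_{ij})\Big)+O(\varepsilon^2),\end{aligned}\tag{4.9}$$
with errors bounded in the $C^1$ norm. Thus $\Delta x=\varepsilon G_S(x)+O(\varepsilon^2)$, where $G_S$ is smooth and $\mathbb EG_S(0)=0$. The differential of $\mathbb EG_S$ at $0$ is $-\mathcal A$, with
$$\mathcal A(y,t)=\Big(My,\ \big(2a_it_i+\tau_i\cdot y/a_i\big)_i\Big).$$
This operator on $a^\perp\times\mathbb R^N$ is block triangular, with positive eigenvalues. So there is a Euclidean norm $\|\cdot\|$ whose scalar product satisfies $(z,\mathcal Az)\ge c\|z\|^2$.

**Proposition 4.1 (Loss of memory)** *Two unperturbed chains driven by the same tables satisfy*
$$\mathbb E\min(1,|x_n-\tilde x_n|)\le C'\exp\big(-c'n+C'(L_0+\tilde L_0)\big).\tag{4.10}$$

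**Proof:** Let $z=x-\tilde x$. If both states lie in a small fixed ball around $0$, put $u=\ln(\|z^+\|/\|z\|)$, or $u=-\varepsilon$ if $z=0$. By (4.9), $|u|\le C\varepsilon$ and $\mathbf Eu\le-c\varepsilon$.

On the whole state space, the update is $C$-Lipschitz in $(y,t)$. Indeed, $sb'(s)$ and $sb''(s)$ are bounded, so $I_i$, $X_i$, $K_i$ and $\ln K_i$ have bounded derivatives. If one of the states lies outside the ball, put $u=\ln C$.

In all cases $\|z^+\|\le e^u\|z\|$ and $\mathbf Eu\le-c\varepsilon+C(D^3+\tilde D^3)$. Lemma 4.2 and (4.7) give $\langle u\rangle\le-c\varepsilon+C\varepsilon^{3/2}<0$, with $L_0+\tilde L_0$ in place of $L_0$. Since $\|z_0\|\le C(L_0+\tilde L_0)$, the estimate follows. $\square$

**Proof of Theorem 2.2, part 1:** The relative chain is Feller and the sublevel sets of $L$ are compact. By (4.8) and the Krylov–Bogolyubov argument, there is an invariant law $\pi$ with $\pi(e^{\nu L})<\infty$. The left side of (4.10) is at most 1, so the right side may be raised to any power in $(0,1]$. With a small power, integration over $\tilde x_0\sim\pi$ gives
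$$\mathbb E\min(1,|x_n-\tilde x_n|)\le C'e^{-c'n+C'L_0}.\tag{4.11}$$
This proves the exponential convergence, and hence uniqueness. $\square$

### 4.3 The speed

**Proposition 4.2 (Mean increment of the level)** *For every perturbed chain, $\langle\Delta m\rangle=\varepsilon^2V+O(\varepsilon^{5/2})$.*

**Proof:** The second moments of $x$ are computed first. Let $\mathcal S$ be the matrix with $(y,y)$ block $A^{-1}\Sigma A^{-1}$ and other blocks zero. For $|x|\le1$, the perturbation adds $O(\varepsilon|f_i|+\varepsilon^{5/2})$ to (4.9). Therefore
$$\mathbf E\Delta x=-\varepsilon\mathcal Ax+O\big(\varepsilon(|x|^2+\varepsilon)\big),\qquad\mathbf E(\Delta x\,\Delta x^T)=\varepsilon^2\mathcal S+O\big(\varepsilon^2(|x|+\varepsilon)\big).$$
Let $q(x)=\zeta(x)xx^T$, where $\zeta$ is smooth, equal to 1 for $|x|\le\frac14$ and to 0 for $|x|\ge\frac12$. Taylor's formula gives
$$\mathbf E\Delta q=-\varepsilon(\mathcal Aq+q\mathcal A^T)+\varepsilon^2\mathcal S+O(\varepsilon D^3+\varepsilon^{5/2}).$$
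This also holds for $|x|>1$, where $q(x)=q(x^+)=0$. Indeed, $|x^+|\le\frac12$ would force all $v_i\le C\varepsilon$, and so $|\Delta x|\le C\varepsilon$.

As $q$ is bounded, $\langle\mathbf E\Delta q\rangle=0$. The map $q\mapsto\mathcal Aq+q\mathcal A^T$ is invertible, so Lemma 4.2 gives
$$\langle q\rangle=\varepsilon\,\mathcal C+O(\varepsilon^{3/2}),\qquad\text{where }\ \mathcal A\mathcal C+\mathcal C\mathcal A^T=\mathcal S.\tag{4.12}$$
The $(y,y)$ block of $\mathcal C$ is $\Theta$. Its $(y,t_i)$ column $z_i$ satisfies
$$(M+2a_i\mathrm{Id})z_i=-\Theta\tau_i/a_i.\tag{4.13}$$

The conservation law of Elo is replaced by an exact identity for the unperturbed $X_i$. It follows from $S_{ij}+S_{ji}=1$:
$$\sum_ig_iX_i=\sum_{i<j}g_ig_j\big(b(g_ir_{ij})-b(g_jr_{ij})\big).$$
For $|x|\le1$ the right side is $\varepsilon J+O(\varepsilon|x|+\varepsilon^2)$, where $J$ is the first term in the bracket of (2.2). In the same region,
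$$a_iK_i=\varepsilon g_i\big(1+t_i+O(|x|^2+\varepsilon)\big),\qquad\mathbf EX_i=-(Hy)_i+O(|x|^2+\varepsilon).$$
Now $(a\cdot\mathbf 1)\Delta m=\sum_ia_iK_i(X_i+f_i)$, and this is bounded when $|x|>1$. Hence, in every state,
$$(a\cdot\mathbf 1)\,\mathbf E\Delta m=\varepsilon^2J-\varepsilon\zeta(x)\sum_it_i(Hy)_i+O\big(\varepsilon D^3+D^5+\varepsilon^{5/2}\big).$$
By (4.7), (4.12) and Lemma 4.2,
$$(a\cdot\mathbf 1)\langle\Delta m\rangle=\varepsilon^2\Big(J-\sum_i(Hz_i)_i\Big)+O(\varepsilon^{5/2}).$$
Substituting (4.13) and $H=AM$ gives (2.2). $\square$

**Proposition 4.3 (A champion causes deflation)** *In the Bernoulli model with $N\ge3$, $V$ is odd and analytic in $\rho$. It is negative for $\rho=he_1$ with $h$ large, and so is nonzero almost everywhere.*

**Proof:** Here $\Sigma=H$, so
$$\Theta=\frac12\Big(A^{-1}-\frac{\mathbf 1\mathbf 1^T}{a\cdot\mathbf 1}\Big),\qquad\Theta\tau_i=\frac12A^{-1}\tau_i.$$
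Analyticity and oddness can now be read from (2.2).

Take $\rho=he_1$ and let $s=b'(h)$, which tends to zero as $h\to\infty$. Then $b''(h)\sim-s$, $a_1^2=(N-1)s$, and $a_j^2=(N-2)/4+s$ for $j\ge2$. Thus $a_1\le a_j$ and $J\le0$.

For $j\ge2$ we have $\tau_j=O(s)$. With $\hat M=A^{-1/2}HA^{-1/2}$, the term $j$ in the second sum of (2.2) is
$$\tfrac12e_j^TA^{-1/2}\hat M(\hat M+2a_j\mathrm{Id})^{-1}A^{-1/2}\tau_j=O(s\,a_1^{-1/2})=o(a_1).$$
Finally, $\tau_1=b''(h)(Ne_1-\mathbf 1)$. The vector $A^{-1}\tau_1$ is an eigenvector of $M$, with eigenvalue $\mu=s\big((N-1)/a_1+1/a_2\big)\sim a_1$. So the term of the champion is
$$\frac{b''(h)}2\,\frac\mu{\mu+2a_1}\,\frac{N-1}{a_1}\sim-\frac{a_1}6.$$
Hence $V<0$ for large $h$. $\square$

### 4.4 The fluctuations

**Proof of Theorem 2.2, parts 2 and 3:** Write $\Delta m=\Phi(x,S)$. The function $\Phi$ is bounded, continuous, and Lipschitz in $x$ uniformly in $S$. Put
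$$V_\varepsilon=\int\mathbb E\Phi(x,S)\,\pi(dx),\qquad\varphi(x)=\mathbb E\Phi(x,S)-V_\varepsilon,\qquad\psi(x)=\sum_{n\ge0}\mathbb E_x\varphi(x_n).$$
By (4.11) the series converges locally uniformly, so $\psi$ is continuous. Its terms are also bounded, so $|\psi|\le C'(1+L)$ and $\psi$ is square integrable for $\pi$.

The stationary chain is ergodic, because $\pi$ is unique. For this chain the variables
$$Z_n=\Phi(x_n,S^{n+1})-V_\varepsilon+\psi(x_{n+1})-\psi(x_n)$$
are stationary, ergodic, square integrable martingale differences. For such a sequence, $n^{-1/2}\sum_{k<n}Z_k$ tends in law to $\mathcal N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon^2=\mathbb EZ_0^2$, see [4]. This gives the central limit theorem for $m_n$, and the ergodic theorem gives $m_n/n\to V_\varepsilon$.

Couple a chain issued from any state with the stationary one. By (4.11), $\sum_n|\Delta m_n-\Delta\tilde m_n|<\infty$ almost surely, so both limit theorems carry over. They pass to $R^n=\rho+m_n\mathbf 1+y_n$, since (4.8) and the Borel–Cantelli lemma give $|y_n|=O(\ln n)$ almost surely. Proposition 4.2 then proves part 3.

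It remains to prove $\sigma_\varepsilon>0$. Suppose that $\sigma_\varepsilon=0$. By continuity,
$$\Delta m=V_\varepsilon+\psi(x)-\psi(x^+)\tag{4.14}$$
for every $x\in\operatorname{supp}\pi$ and every table in the support of the scores. These tables preserve $\operatorname{supp}\pi$, and by (1.3) and independence they include all tables with entries in $\{0,1\}$.

Start from a point of $\operatorname{supp}\pi$, but draw the tables from the Bernoulli model with strengths $he_1$, with $h$ as in Proposition 4.3. Identity (4.14) holds at every step. The relative state is tight, by part 1 for this new league. Hence $m_n-nV_\varepsilon$ is tight, and the speed of the new league is $V_\varepsilon$. The same holds for the strengths $-he_1$. For small $\varepsilon$ these two speeds have strictly opposite signs, by part 3 and Proposition 4.3. This is a contradiction. $\square$

### 4.5 The splitting

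**Proof of Theorem 2.3:** Choose $G>0$ such that $b(-g(\bar v)G)\le\varepsilon^3$. Define an auxiliary chain by replacing $r_j-r_0$ with $\max(r_j-r_0,G)$ in all the terms of (1.1) involving player $0$. It coincides with the true chain until $\Gamma_n<G$.

In the auxiliary chain, the game against player $0$ adds at most $\varepsilon^3$ to $I_j$. It adds to $X_j$ a term with $|f_j|\le1$ and $\mathbf E|f_j|\le\kappa\varepsilon^2+\varepsilon^3$. So the players $1,\dots,N$ form a perturbed chain, and Proposition 4.2 applies to them.

For player $0$ we have $I_0\le N\varepsilon^3$. After at most $C\varepsilon^{-2}$ steps, $v_0$ stays at $\bar v$ and $K_0=\bar v+O(\varepsilon^3)$. Since $1-g_j\le C(\varepsilon+D)$ for $j\ge1$, from then on
$$\mathbf E\Delta r_0=\kappa\bar v\varepsilon^2+O(\varepsilon^2D+\varepsilon^3).$$
Lemma 4.2 gives $\langle\Delta r_0\rangle=\kappa\bar v\varepsilon^2+O(\varepsilon^{5/2})$. Moreover, $|\min_{j\ge1}r_j-m|\le C(1+L)$, which is controlled by (4.8). With $s=\varepsilon^2(V-\kappa\bar v)$, the auxiliary chain thus satisfies
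$$\mathbb P\big(|\Gamma_n-\Gamma_0-sn|>C\varepsilon^{5/2}n+C'L_0\big)\le C'e^{-c'n}.\tag{4.15}$$
Take $\varepsilon$ so small that $|s|>2C\varepsilon^{5/2}$.

Suppose $s>0$. With probability at least $1-C'e^{-c'n_0}$, none of the events in (4.15) occurs for $n\ge n_0$. Before time $n_0$ the gap moves by at most $Cn_0$. If $\Gamma_0\ge G+Cn_0+C'L_0$, the gap then never falls below $G$, and the two chains coincide forever. This proves the first assertion.

For $N$ odd, there is a table in which each of the players $1,\dots,N$ wins half of their mutual games and beats player $0$. Repeat it from a common initial rating and variance. These $N$ players remain tied, so $L$ stays bounded, while $\Gamma_n\to\infty$. Any finite number of repetitions has positive probability. This completes part 1.

Suppose $s<0$. By (4.15) the auxiliary gap tends to $-\infty$. So from every state the true gap almost surely falls below $G$. By the Markov property it does so infinitely often. $\square$

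### 4.6 On the drift

Theorem 2.2 includes $\alpha=0$, where (1.2) is exactly the logistic Elo update with variable factors $K_i$. The variation of these factors is therefore enough to destroy the equilibrium. The theorem also gives a remedy in its range. Subtracting the mean rating after each tournament changes no forecast, and the recentered ratings converge in law.

The drift is slow. Take nine equal players and a champion with a lead $h=2$, about 350 points, in the Bernoulli model with Glickman's $\alpha$. Formula (2.2) gives $V\approx-0.010$. For $\varepsilon$ equal to 20 points, the term $\varepsilon^2V$ amounts to a loss of about two points per hundred tournaments. This figure is only indicative, since $\varepsilon_0$ has not been estimated.

Some questions remain open. In the whole range (2.1), the failure of tightness is proved for a residual subset of $\mathcal M$, and not for every initial state. Above the threshold of Theorem 2.3 the weak player is not left behind, but the convergence of the differences is not proved. Glicko-2, which also updates the variance increment, is not covered.
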